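# Prescribing the Good Orders of the Power Mean in Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Power-UCT backs up node values with a power mean whose order $p$ ranges from the average ($p=1$) to the maximum ($p=\infty$). We ask how much the choice of $p$ can matter, and which sets of orders can be the good ones. We study the algorithm with its logarithmic bonus, a fixed exploration constant, simulations that descend to a leaf, and untried actions taken in random order. Cut $[1,\infty]$ into finitely many intervals and call them good and bad alternately. For every $D$ we construct a deterministic tree of depth $D+6$ on which, with high probability, every good order settles on the optimal action in polynomial time, while every bad order still recommends a wrong action after a tower of $D$ exponentials. The cut points themselves are excluded. The size of the tree and the polynomial do not depend on the widths of the intervals. This construction assumes exact arithmetic. A second one gives the same separation for the time to reach an optimal leaf under inverse-polynomial errors, for orders that keep an inverse-polynomial distance from the cut points. For that time, the height of the tower is optimal up to an additive constant.

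## 1 Introduction

Monte-Carlo Tree Search (MCTS) decides where to simulate from the values that it has backed up so far, so the backup operator shapes the whole search. UCT [Kocsis and Szepesvári, 2006] backs up an average, and the maximum is the natural alternative [Coulom, 2006]. Dam et al. [2019] join the two by a power mean of order $p$ and call the result Power-UCT. In their experiments an intermediate order usually beats both ends. They select it by raising $p$ until performance falls, and their sensitivity study suggests that a good order is easy to find.

Their theory does not explain this gain. For a tree of depth $D$ and branching factor $K$, their Theorem 7 states a bias of order $KD(\log n/n)^{1/p}+K^D n^{-1/p}$, which is smallest at $p=1$. One could hope to improve it to a theorem that compares orders. Such a theorem might say that a larger order is never much slower than UCT, that performance is roughly unimodal in $p$, or that some fixed grid contains a nearly best order.

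In this paper we show that none of these statements holds on general trees. Our contribution is threefold:

1. We prescribe the good orders exactly. Up to its endpoints, any finite union of intervals is the set of orders that solve some tree in polynomial time, while all other orders need a tower of exponentials (Theorem 1, in exact arithmetic). For example, the orders in $(2.2,\,2.2+10^{-100})$ can be the only good ones, or the only bad ones.
2. We show that the separation in the time to reach an optimal leaf survives inverse-polynomial errors, away from the endpoints (Theorem 2). There, each interval can even be given its own tower height (Theorem 3).
3. We deduce that no fixed number of trial runs suffices to tune $p$ from the value of the recommended action, even on trees of one fixed size (Corollary 1).

All results concern the logarithmic bonus, with an exploration constant that is fixed before the tree is chosen.

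Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 builds the trees and Section 5 analyzes them. The lemmas are proved in the appendix.

## 2 Related Work

Shah et al. [2022] point out that the usual analysis of UCT assumes unjustified concentration, and they introduce a polynomial bonus. With such a bonus, Dam et al. [2024] prove an $O(n^{-1/2})$ rate for power mean backups, and Tran et al. [2026] extend it to graph search. These rates are the same for every finite order, and their constants depend on the instance. Khandelwal et al. [2016] compare backup operators experimentally. We know of no published result that describes how the search time can vary with $p$ on one tree.

The closest lower bound is the $D$-chain of Coquelin and Munos [2007], whose analysis was corrected and extended by Orseau and Munos [2024]. It forces UCT to spend a tower of exponentials. Our ladder takes its descending rewards and its recursion for the visit counts from that chain. What we add is a way for a prescribed set of orders, and for no others, to pass through the same tree quickly.

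Balcan et al. [2018] show that a parameter of branch-and-bound can have an arbitrarily narrow good interval, with exponential expected cost outside it on a distribution of instances. They conclude that data-independent grids fail. Their result, set in the framework of Gupta and Roughgarden [2017], is the model for our question. Our separation holds on a single instance, for any number of intervals, and is of tower size.

## 3 Background

We first define the algorithm. We then record standard facts about its visit counts and a fact about power means.

### 3.1 Power-UCT

We use finite trees with a deterministic reward in $[0,1]$ at each leaf. A simulation descends from the root to a leaf and collects its reward. Let $n_v$ be the number of completed simulations through node $v$. The value $V$ of a leaf is its reward. At an internal node,

$$V(v)=\Big(\sum_{w}\frac{n_w}{n_v}V(w)^p\Big)^{1/p},$$

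where $w$ ranges over the tried children. For $p=\infty$ we take their maximum.

Each node has a *trial sequence*, a uniformly random permutation of its children. These are drawn independently, once for all $p$. A simulation at $v$ takes the first untried child if there is one. Otherwise it takes a child of largest *index*

$$V(w)+C\sqrt{\ln n_v/n_w},$$

with ties broken arbitrarily. The second term is the *bonus*. The algorithm recommends the child of the root with the largest value. We write $\tau_p$ for the number of the first simulation that collects reward $1$.

By induction, $V(v)$ is the power mean of all rewards collected through $v$. Hence

$$\text{their average}\ \le\ V(v)\ \le\ \text{their maximum}.\tag{1}$$

We say that the search has *error* $\xi$ if an adversary may change each index by at most $\xi$ in each comparison. By Minkowski's inequality, this covers reward noise bounded by $\xi$.

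### 3.2 Visit Counts

Let $E_0(t)=t$ and $E_{j+1}(t)=\exp E_j(t)$. The next lemma collects standard UCB arguments.

**Lemma 1.** *There is a constant $\kappa=\kappa(C)$ such that the following hold for every order and every error $\xi\le1/4$.*

*(a) If a tried child $w$ of $v$ is selected while a sibling has value at least $V(w)+\Delta$, where $\Delta>4\xi$, then $n_w\le4C^2\ln n_v/\Delta^2$.*

*(b) Let $t\ge\max(1,\ln K)$. If $v$ has at most $K$ children and $n_v\ge e^{\kappa t}$, then each child has at least $t$ visits.*

*(c) For such $t$, a node at depth $j$ whose ancestors have at most $K$ children receives at least $t$ visits within $E_j(2\kappa t)$ simulations.*

### 3.3 Comparing Power Means

Each power mean increases with $p$. Two of them can nevertheless cross wherever we wish.

**Lemma 2.** *Let $0<p_1<\dots<p_k$, let $L\ge k+1$ be an integer, and let $J\subset(0,1)$ be a nonempty open interval. There are $\alpha_1,\dots,\alpha_L,\beta_1,\dots,\beta_L\in J$ such that*

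$$\Phi(p)=\sum_j\alpha_j^p-\sum_j\beta_j^p$$

*has the sign of $\prod_i(p-p_i)$ for every real $p>0$.*

## 4 Trees with Prescribed Good Orders

Fix $C>0$, an integer $D\ge1$, and cut points $1<p_1<\dots<p_k<\infty$ with $k\ge1$. They define the intervals

$$I_0=[1,p_1),\qquad I_i=(p_i,p_{i+1})\quad(0<i<k),\qquad I_k=(p_k,\infty].$$

Let $L$ be any integer with

$$L\ge\max\{L_0(C),\ D,\ k+1,\ p_k\}.$$

Here $L_0(C)$ is sufficiently large. It and all constants in $O(\cdot)$ depend only on $C$. Put

$$H=L^{30},\qquad \gamma=\frac1{10L},\qquad \epsilon=L^{-2}.$$

Errors are always at most $L^{-9}$. We have not optimized the exponents.

Our trees have two kinds of parts. A *switch* hides the reward $1$ for polynomial time from the good orders and for exponential time from the bad ones. A *ladder* placed above it turns the exponential delay into a tower.

### 4.1 Haystacks and the Ladder

Let $T$ be a tree whose rewards are at least $a+0.09$. The *haystack* $\mathrm{Hay}(a,m,T)$ is a node with $L^3m$ children. One is the root of $T$, and the others are leaves of reward $a$. A number in place of $T$ denotes a leaf.

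The haystack is *slow* if $T$ is not among the first $m$ entries of its trial sequence. This has probability $1-L^{-3}$. A slow haystack returns $a$ on its first $m$ visits. Every haystack enters $T$ within $L^3m$ visits, and by Lemma 1(a),

$$O(L^3m\ln n)\ \text{ of its first } n\ge2 \text{ visits miss } T.\tag{2}$$

Let $U$ be a tree with rewards in $[0.39,0.5]\cup\{1\}$. The *ladder* $\mathrm{Lad}(U)$ is a path $v_1,\dots,v_{D+1}$, where $v_{D+1}$ is the root of $U$. For $d\le D$, the node $v_d$ has one further child, the *door*

$$\mathrm{Hay}(0.2+d\gamma,\ L^3,\ 0.7-d\gamma).$$

At first, deeper doors look better and draw the search downwards. Once their hidden rewards are found, deeper doors look worse.

### 4.2 The Exact Switch

Let $x\in\{0.1,0.4\}$ and $y=x+\epsilon$. Choose $\eta\in(0,\epsilon)$ smaller than the absolute value of every nonzero number

$$\epsilon'+C\sqrt{\ln N}\,\big(i^{-1/2}-j^{-1/2}\big),\qquad \epsilon'\in\{0,\epsilon\},\quad i,j,N\in\{1,\dots,H\}.\tag{3}$$

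Apply Lemma 2 with $J=(x-\eta,x)$. Let $T_A$ and $T_B$ be trees with rewards at least $x+0.1$. The *exact switch* is a node with two children, called *racers*:

- Racer $A$ has $L$ *low* leaves with rewards $\alpha_j$, and the *high* child $\mathrm{Hay}(y,L^{10},T_A)$.
- Racer $B$ has $L$ low leaves with rewards $\beta_j$, and the high child $\mathrm{Hay}(y,L^{16},T_B)$.

An order $p$ *favors* $A$ if $\Phi(p)>0$ or $p=\infty$, and favors $B$ if $\Phi(p)<0$. The racers initially look almost identical. The idea is that a racer's value rises as it learns to prefer its high child, so an arbitrarily small advantage can win it almost all later visits. For very large $p$ the rise is too weak, and the shorter haystack decides the race for $A$.

Suppose the intervals are labelled good and bad alternately. Then one racer is favored by exactly the good orders. We write $\mathrm{Sw}_x(T,T')$ for the switch with $T$ below that racer and $T'$ below the other. Our first tree is

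$$\mathcal T_1=\mathrm{Sw}_{0.1}\Big(\mathrm{Lad}\big(\mathrm{Sw}_{0.4}(1,\tfrac12)\big),\ \tfrac34\Big).$$

It has depth $D+6$ and at most $L^{20}$ nodes. Its two root actions have optimal values $1$ and $3/4$.

### 4.3 The Robust Switch

Here the labels need not alternate. For $0\le i\le k$ put $s_i=iL^{-3}$, and define

$$c_0=0.4,\qquad \ln c_i=\ln c_{i-1}-\int_{s_{i-1}}^{s_i}\tanh(p_it)\,dt.$$

The *robust switch* $R$ is a node with children $W_0,\dots,W_k$. The children of $W_i$ are $L^{29}$ *upper* leaves of reward $c_ie^{s_i}$, $L^{29}$ *lower* leaves of reward $c_ie^{-s_i}$, and one *prize* leaf. The prize is $1$ if $I_i$ is good and $1/2$ otherwise. The upper and lower rewards lie in $[0.39,0.41]$.

Our second tree is $\mathcal T_2=\mathrm{Lad}(R)$. It has depth $D+2$ and at most $3L^{30}$ nodes.

## 5 Theoretical Analysis

Lemma 3 describes the ladder, Lemmas 4 and 5 the exact switch, and Lemma 6 the robust switch. We then combine them into our main results, Theorems 1–3. Throughout, $p$ is not a cut point.

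**Lemma 3.** *Suppose all doors of $\mathrm{Lad}(U)$ are slow, and the error is at most $L^{-9}$.*

*(a) At most $L^4$ of the first $H$ visits to the ladder miss $U$.*

*(b) If the first $e^{L^9}$ visits to $U$ do not collect reward $1$, then neither do the first $E_D(L)$ visits to the ladder.*

The *closed switch* is the exact switch with both high children replaced by leaves of reward $y$. The two behave identically up to and including the choice of racer in the first simulation that enters $T_A$ or $T_B$.

**Lemma 4.** *With error $0$, the following hold during the first $H$ visits to the closed switch.*

*(a) The unfavored racer never has two more visits than the favored one.*

*(b) If $p\le L$, there is an integer $m^*<L^6$ such that always $\min(n_A,n_B)\le m^*$, and a racer with $m^*$ visits has index below $x+\epsilon/2$.*

Part (a) uses only the sign of $\Phi(p)$ and not its size. This is why the widths of the intervals never enter our bounds.

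**Lemma 5.** *Suppose the error is $0$ and both high children of an exact switch are slow. Let $W$ be the favored racer and $W'$ the other.*

*(a) Of the first $H$ visits to the switch, none enters $T_{W'}$ and at most $L^{20}$ miss $T_W$.*

*(b) Suppose $T_W$ is a leaf of reward $r$. Then $V(W)\ge r-0.01$ whenever the switch has at least $L^{22}$ visits, and none of its first $e^{L^9}$ visits enters $T_{W'}$.*

Call $p$ *separated* if $|p-p_i|\ge1/L$ for all $i$.

**Lemma 6.** *With probability at least $1-L^{-2}$, the following holds for every $i$, every separated $p\in I_i$ and all errors of size at most $L^{-9}$. The prize of $W_i$ is collected within $3L^{29}$ visits to $R$, and no other prize is collected within $e^{L^9}$ visits.*

We can now prescribe the good orders exactly.

**Theorem 1 (Exact prescription).** *Label $I_0,\dots,I_k$ good and bad alternately, starting with either label. Run Power-UCT on $\mathcal T_1$ with error $0$. With probability at least $1-1/L$ over the trial sequences, the following hold for all orders and all tie-breaking rules at once.*

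*(a) If $p$ is good, then after every $n\ge L^{22}$ simulations the recommended action is optimal, and the root value is at least $1-L^{21}\ln n/n$.*

*(b) If $p$ is bad, then $\tau_p>E_D(L)$. After every $n\in[L^{22},E_D(L)]$ simulations the recommended action loses $1/4$, and the root value is at most $3/4$.*

*Proof.* All $D+4$ haystacks are slow with probability at least $1-1/L$. Assume that they are.

(a) Let $M(n)$ count the simulations among the first $n$ that miss the reward $1$, and put $n_0=L^{22}$. Lemma 5(a), applied to both switches, and Lemma 3(a) give $M(n_0)\le3L^{20}$. We claim that

$$M(n)\le L^{20}(4+100C^2\ln n)\qquad\text{for all }n\ge n_0.$$

The right side is at most $n/20$. Suppose the claim holds from $n_0$ to $n$. At these times, by (1), every node on the optimal path has value at least $0.95$, and every other tried node has value at most $0.75$. At most $L^{20}$ edges leave the path. By Lemma 1(a), each is taken at most $1+100C^2\ln n$ times in simulations $n_0+1,\dots,n+1$. This proves the claim for $n+1$. Both assertions now follow from (1).

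(b) Lemma 5(b) for the inner switch and Lemma 3(b) give $\tau_p>E_D(L)$. Until then, the root has value at most $3/4$, and the racer above the ladder has value at most $0.7$. By Lemma 5(b) for the outer switch, the other racer has value at least $0.74$ from simulation $L^{22}$ on, so it is recommended. ∎

By Lemma 1(c), on any tree of this depth and size, every order visits every leaf within $E_{D+6}(L)$ simulations. The tower in the bound on $\tau_p$ is therefore within six levels of the highest possible. The tree depends on $C$ only through $L_0$ and $\eta$, so one tree serves any prescribed finite set of exploration constants.

Since narrow intervals cost nothing, tuning by trial runs can fail however many runs are allowed.

**Corollary 1.** *Fix $C$, $D$ and $L\ge\max\{L_0(C),D,3\}$. Let Power-UCT have error $0$ and try children from left to right. Consider a randomized tuner that makes $q$ runs, with adaptively chosen orders and budgets in $[L^{22},E_D(L)]$, and that sees only the optimal value of each recommended action. For every $q$ and $\delta>0$, there is a tree with at most $L^{20}$ nodes on which an interval of orders satisfies Theorem 1(a), but with probability at least $1-\delta$ all $q$ runs recommend the wrong action.*

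*Proof.* Simulate the tuner with every answer equal to $3/4$. Among $\lceil q/\delta\rceil$ disjoint closed subintervals of $(2,3)$ of positive length, one contains a queried order with probability at most $\delta$. Make its interior the only good interval of $\mathcal T_1$, and list the children so that all haystacks are slow. The real tuner agrees with the simulated one until it queries that subinterval. ∎

The robust switch shows that the separation is not an effect of exact arithmetic.

**Theorem 2 (Robust prescription).** *Label the intervals good or bad in any way. With probability at least $1-2L^{-2}$, the following holds on $\mathcal T_2$ for every separated $p$ and all errors of size at most $L^{-9}$. If $p$ is good, then $\tau_p\le L^{30}$. If $p$ is bad, then $\tau_p>E_D(L)$.*

*Proof.* With the stated probability, all doors are slow and the event of Lemma 6 holds. For good $p$, Lemma 3(a) gives $\tau_p\le3L^{29}+L^4\le L^{30}$. For bad $p$, the only prize collected within $e^{L^9}$ visits to $R$ is $1/2$, so Lemma 3(b) applies. ∎

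Finally, the intermediate heights can be prescribed too.

**Theorem 3 (Prescribed heights).** *Let $\ell_0,\dots,\ell_k\in\{1,\dots,D\}$. There is a tree with at most $L^{32}$ nodes on which, with probability at least $1-2/L$,*

$$E_{\ell_i}(L)<\tau_p\le E_{\ell_i}(L^{31})$$

*for every $i$, every separated $p\in I_i$ and all errors of size at most $L^{-9}$.*

The proof is at the end of the appendix.

## 6 Conclusion

We showed that the good orders of Power-UCT can form any finite union of intervals, up to endpoints, with polynomial cost inside and tower cost outside. An intermediate order can thus beat both the average and the maximum by a tower of exponentials, and it can lose to both by as much. A guarantee that favors some orders, or that justifies a grid or a local search over $p$, needs assumptions on the tree.

Our trees are wide, and exhaustive search solves them easily. We do not claim that benchmark problems behave like them. We leave open the analogous questions for binary trees, rewards of constant variance, polynomial bonuses, and exploration constants tuned to the tree.

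## A Appendix

### Proof of Lemma 1

(a) The bonus of $w$ must be at least $\Delta-2\xi\ge\Delta/2$.

(b) Choose $\kappa\ge2$ so that $C^2(\kappa-1)\ge4$ and $\sqrt N\ge2+4C^2\ln N$ for all $N\ge e^\kappa$. The most visited child has at least

$$n_v/K\ge\max\big(\sqrt{n_v},\,e^{(\kappa-1)t}\big)\ge t$$

visits. If it has siblings, consider its last selection. It then had at least $n_v/K-1\ge1+4C^2\ln n_v$ visits. So all children had been tried, $v$ had at least $n_v/K$ visits, and the bonus of the selected child was at most $1/2$. Each sibling therefore had bonus at most $3/2+2\xi\le2$, and hence at least $C^2\ln(n_v/K)/4\ge t$ visits.

(c) Put $t_0=t$ and $t_{l+1}=e^{\kappa t_l}$. By (b), $\lceil t_j\rceil$ simulations suffice. Since $2\kappa e^{\kappa s}\le e^{2\kappa s}$ for $s\ge1$, induction gives $2\kappa t_j\le E_j(2\kappa t)$. ∎

### Proof of Lemma 2

We use the theorem of Hobby and Rice [1965]. For integrable real functions $g_1,\dots,g_k$ on $[z,z']$, there are $r\le k$ and points $z=z_0<\dots<z_{r+1}=z'$ such that

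$$\sum_{j=0}^r(-1)^j\int_{z_j}^{z_{j+1}}g_i=0\qquad\text{for all }i.$$

Take $[z,z']\subset J$ and $g_i(t)=p_it^{p_i-1}$. Then

$$\Psi(p)=\sum_{j=0}^r(-1)^j\big(z_{j+1}^p-z_j^p\big)$$

vanishes at $0,p_1,\dots,p_k$. It is a nontrivial combination of at most $k+2$ distinct exponential functions of $p$. By Rolle's theorem it has at most $k+1$ real zeros, counted with multiplicity. The listed zeros are therefore simple, and there are no others.

So one of $\pm\Psi$ has the required sign. Each summand has one positive and one negative term, which gives two lists of length $r+1\le L$. Pad both lists with a common element of $J$. ∎

### Proof of Lemma 3

(a) All rewards below $v_{d+1}$ are at least $0.2+(d+1)\gamma$. After $L^3$ visits, door $d$ still has value $0.2+d\gamma$. Since $L^3>4C^2\ln H/\gamma^2$, Lemma 1(a) shows that it is not selected again within the first $H$ visits to the ladder. The doors thus take at most $DL^3\le L^4$ visits.

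(b) Consider the first simulation that collects $1$, and let $N_d$ be the count of $v_d$ just before it. Then

$$N_d\ge N_{D+1}\ge\lfloor e^{L^9}\rfloor\ge e^{\kappa L^8}.$$

By Lemma 1(b), door $d$ has $n\ge L^8$ visits. By (1) and (2), its value is at least

$$0.7-d\gamma-O(L^6\ln n/n)\ge0.7-d\gamma-\gamma/2.$$

By (1), $V(v_{d+1})\le0.7-(d+1)\gamma$. As $v_{d+1}$ is selected, Lemma 1(a) gives

$$N_{d+1}\le L^3\ln N_d.\tag{4}$$

Put $t_d=N_d/L^4$, so that $t_d\ge L$. Then (4) gives $t_d\ge L^{-4}\exp(Lt_{d+1})\ge\exp t_{d+1}$. Hence $N_1\ge E_D(L)$. ∎

### Proof of Lemma 4

We begin with a bound that holds for every racer, closed or not. Its high child has value at least $y$, and its low rewards lie in $(x-\epsilon,x)$. By Lemma 1(a), $O(L^5\ln n)$ of its first $n\ge2$ visits are low. For $n\le H$ this is at most $L^6/4$. So by (1), a racer with $n\le H$ visits has

$$V\ge y-\frac{L^4}{2n}.\tag{5}$$

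*The common schedule.* After $L+1$ visits, a closed racer has tried each child once. Suppose it has $m\ge L+1$ visits, of which $i$ are high, and let $j$ be the least count of a low leaf. By (3), a low leaf can be selected only if its count is $j$. The low counts therefore differ by at most one, and $j=\lfloor(m-i)/L\rfloor$. Put

$$g=\epsilon+C\sqrt{\ln m}\,\big(i^{-1/2}-j^{-1/2}\big).$$

The high index minus the index of a low leaf of count $j$ lies in $(g,g+\eta)$. By (3), the next visit is high exactly when $g\ge0$. So the number $h(m)$ of high visits among the first $m$ is the same for both racers.

If $g<0$, it stays negative as $m$ grows with $i$ and $j$ fixed. A round through the low leaves is therefore completed once it has begun. Thus visit $m+1$ is high only if all low counts are equal after $m$ visits.

For $L+1\le m\le H$, let $f(m)$ be the power mean of $h(m)$ copies of $y$ and $m-h(m)$ copies of $x$. By Minkowski's inequality, either racer has value in $[f(m)-\eta,f(m)]$ after $m$ visits.

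*Part (a).* List the count of the unfavored racer first. The first time that it leads by two, the counts have just moved as

$$(m,m)\to(m+1,m)\to(m+2,m).$$

The case $m=0$ is impossible, since untried children come first. If $1\le m\le L$, the bonuses at $(m+1,m)$ differ by at least $\frac C2(L+1)^{-3/2}>2\epsilon$. This exceeds the difference of the values, so the second step is impossible. Hence $m\ge L+1$.

Suppose that $p=\infty$, or that the first step was a low visit. Then $f(m+1)\le f(m)$. At $(m+1,m)$ the leader's value is ahead by at most $\eta$, while by (3) its bonus is behind by more than $\eta$. The second step is again impossible.

So $p<\infty$ and the first step was a high visit. Then at $(m,m)$ all low leaves of both racers had the same count $j\ge1$, and

$$V(A)^p-V(B)^p=\frac jm\,\Phi(p).$$

The bonuses were equal, so the favored racer was selected. This contradicts the first step.

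*Part (b).* Put $\lambda=C^2\ln H$. Let $m^*$ minimize

$$F(m)=f(m)+2\sqrt{\lambda/m}\qquad\text{over }L+1\le m\le H.$$

For $m>m^*$ put $\rho=(m^*)^{-1/2}-m^{-1/2}$, so that $f(m)-f(m^*)\ge2\sqrt\lambda\,\rho$. The index of a racer with $m$ visits exceeds that of a racer with $m^*$ visits by at least

$$2\sqrt\lambda\,\rho-\eta-\sqrt\lambda\,\rho,$$

which is positive by (3). Once one racer has passed $m^*$, the other therefore cannot.

It remains to bound $m^*$ and $F(m^*)$. For $m\le L^5$ we have $j\le L^4$. If also $i=4L^4$, then $g\le\epsilon-C\sqrt{\ln L}\,\epsilon/2<0$. Hence $h(L^5)\le4L^4$.

Since $p\le L$, we have $p\epsilon/x\le1$, and so $(y/x)^p-1\le2p\epsilon/x$. By Bernoulli's inequality,

$$f(L^5)\le x\Big(1+\frac{8p\epsilon}{xL}\Big)^{1/p}\le x+\frac{8\epsilon}L.$$

Therefore

$$F(m^*)\le F(L^5)\le x+\frac{8\epsilon}{L}+2\epsilon\sqrt{\frac{\lambda}{L}}<x+\frac\epsilon2,$$

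which bounds the index at $m^*$. By (5), $f(m)\ge x+\epsilon/2$ for $m\ge L^6$. Hence $m^*<L^6$. ∎

### Proof of Lemma 5

By (2) and the bound on low visits, among the first $n\ge2$ visits to the respective racer,

$$O(L^{13}\ln n)\text{ miss }T_A,\qquad O(L^{19}\ln n)\text{ miss }T_B.\tag{6}$$

(a) We show that, during the first $H$ visits, $n_A\le L^{10}$ if $W=B$, and $n_B\le L^{16}$ if $W=A$. Then $T_{W'}$ is not entered, because its haystack is slow. By (6), at most $L^{16}+O(L^{19}\ln H)\le L^{20}$ visits miss $T_W$.

*Case $W=B$.* Here $p<p_k\le L$. As long as the switch agrees with the closed one, Lemma 4 gives $n_A\le m^*+1\le L^6$. So $T_A$ cannot be entered first. When $T_B$ is entered, we have $n_B>L^{16}$ and hence $n_A\le m^*$. From then on $V(B)\ge x+\epsilon/2$ by (5). Racer $A$ still behaves as a closed racer, so its index at count $m^*$ is below $x+\epsilon/2$. It never passes that count.

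*Case $W=A$.* Until $T_A$ is entered, $n_A\le L^{13}+L^6$. As long as the switch agrees with the closed one, Lemma 4(a) gives $n_B\le n_A+1<L^{16}$. So $T_B$ cannot be entered first. After $T_A$ is entered, $n_A>L^{10}$. Suppose that $n_B=L^{16}$ at some later time. Then $V(B)\le y$, and there are two possibilities.

- If $n_A\le L^{15}$, the bonus of $A$ exceeds that of $B$ by at least $C/(2\sqrt{n_A})$. This is more than $L^4/(2n_A)$, which by (5) is at least $V(B)-V(A)$.
- If $n_A>L^{15}$, then (1) and (6) give $V(A)\ge x+0.09$. The index of $B$ is at most $y+C\sqrt{\ln H}\,L^{-8}$, which is smaller.

In both cases $B$ is not selected.

(b) Once the switch has $L^{22}$ visits, (a) gives $n_W\ge L^{21}$. By (1) and (6), $V(W)\ge r-0.01\ge x+0.09$ from then on.

By (a), the first entry into $T_{W'}$ comes after visit $H$. At that entry, $W'$ is selected with at least $L^{10}$ visits and value at most $y$. By Lemma 1(a) with $\Delta=0.08$, the count $N$ of the switch then satisfies $L^{10}\le625C^2\ln N$. Hence $N>e^{L^9}$. ∎

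### Proof of Lemma 6

*The target values.* Let $\mu_i(p)$ be the power mean of the two numbers $c_ie^{\pm s_i}$. With the convention $\tanh\infty=1$, we have $\ln\mu_i(p)=\ln c_i+\int_0^{s_i}\tanh(pt)\,dt$. Hence

$$\ln\mu_i(p)-\ln\mu_{i-1}(p)=\int_{s_{i-1}}^{s_i}\big(\tanh(pt)-\tanh(p_it)\big)\,dt.$$

In this range $(p_i+1/L)t\le2/L$, and $\tanh'\ge1/2$ on $[0,2/L]$. For separated $p$, the integrand therefore has the sign of $p-p_i$ and size at least $t/(2L)$. The integral has size at least $L^{-7}/4$. So for separated $p\in I_i$,

$$\mu_i(p)\ge\mu_j(p)+L^{-8}\qquad\text{for all }j\ne i.\tag{7}$$

*The event.* We require two things of the trial sequence of every $W_j$:

1. The prize is not among the first $L^{26}$ entries.
2. For every $t$, the fraction of upper leaves among the first $t$ non-prize entries is within $\sqrt{L/t}$ of $1/2$.

For one $W_j$, the first fails with probability at most $L^{-3}/2$. For the second, Hoeffding [1963] shows that the mean of $t$ draws without replacement from a population in $[0,1]$ deviates from the population mean by more than $s$ with probability at most $2e^{-2ts^2}$. So it fails with probability at most $4L^{29}e^{-2L}$. The total over all $j$ is at most $L^{-2}$.

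*Values before all leaves are tried.* Let $u\ge l$ be the upper and lower rewards of $W_j$, so that $u-l\le L^{-2}$. For finite $p$, put $P(\theta)=(\theta u^p+(1-\theta)l^p)^{1/p}$. Then

$$0\le P'(\theta)=\frac{u^p-l^p}{pP^{p-1}}\le(u-l)\Big(\frac uP\Big)^p\le\frac{u-l}\theta.$$

It follows that the power mean of the first $t$ non-prize entries is within $4L^{-2}\sqrt{L/t}$ of $\mu_j(p)$. Indeed, for $t<16L$ this bound exceeds $u-l$. For $t\ge16L$ the upper fraction is at least $1/4$, so the derivative bound applies, and for $p=\infty$ the deviation is zero. The bound is smaller than the bonus of $W_j$ at count $t$ or $t+1$.

*The comparison.* Let $p\in I_i$ be separated. The index of $W_i$ is always at least $\mu_i(p)$. While $W_i$ has untried leaves, this follows from the last paragraph, since the prize can only raise its value. Afterwards it is trivial for $i=0$. For $i\ge1$ we have $u-l>2L^{-9}$, so a lower leaf is selected only when it has fewer visits than every upper leaf. The upper leaves then hold at least half of the non-prize visits, and $V(W_i)\ge\mu_i(p)$.

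Let $N$ be the count of $R$. For $j\ne i$, a node $W_j$ with $1\le t\le L^{26}$ visits has index at most $\mu_j(p)+2C\sqrt{\ln N/t}$. By (7), it is selected only if $2C\sqrt{\ln N/t}\ge L^{-8}-2L^{-9}$, which implies

$$t\le16C^2L^{16}\ln N.$$

For $N\le e^{L^9}$ this is below $L^{26}$, so the prize of $W_j$ is not reached. For $N\le H$, the nodes other than $W_i$ take at most $L^{18}$ visits together. So $W_i$ tries all its leaves within $2L^{29}+1+L^{18}\le3L^{29}$ visits to $R$. ∎

### Proof of Theorem 3

For $1\le j\le D$, let $U_j$ be the tree $\mathcal T_2$ in which $I_i$ is good exactly when $\ell_i=j$. Take a path $w_1,\dots,w_D$ with root $w_1$. Give $w_j$ two further children: the root of $U_j$, and a leaf of reward $0.9-j\gamma$. This tree has at most $L^{32}$ nodes. With probability at least $1-2/L$, the conclusion of Theorem 2 holds for every $U_j$. Fix a separated $p\in I_i$ and write $\ell=\ell_i$.

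The root of $U_\ell$ has depth $\ell$, and its ancestors have at most three children. By Lemma 1(c), it receives $L^{30}$ visits within $E_\ell(2\kappa L^{30})\le E_\ell(L^{31})$ simulations. This gives the upper bound.

For the lower bound, suppose that simulation $\tau_p$ enters $U_j$. If $j\ne\ell$, then $\tau_p>E_D(L)$ by Theorem 2. If $j=\ell$, let $N_1,\dots,N_\ell,N_{\ell+1}$ be the counts of $w_1,\dots,w_\ell$ and of the root of $U_\ell$ just before that simulation. The event in the proof of Lemma 6 gives $N_{\ell+1}\ge L^{26}$. By (1), the child selected at each $w_d$ with $d\le\ell$ has value at least $\gamma$ below the leaf attached to $w_d$. Lemma 1(a) gives (4) for $d\le\ell$. As in the proof of Lemma 3, $\tau_p>N_1\ge E_\ell(L)$. ∎
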